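# Local minimax theory of the Hausdorff moment problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moments of a positive measure $\mu$ on $[-1,1]$, assumed square summable, are observed in Gaussian white noise. For every such measure, every noise level and every $x\in[0,1)$, we determine the local minimax risk for the tail $\mu([x,1])$ up to absolute constants, the total mass being unknown. It is a regularized Christoffel function. Nonnegative least squares attains it without regularization and yields an honest confidence band, whose width has the same order on compact subsets of $[0,1)$. When the support lies in a known interval $[-a,a]$ with $a<1$, least squares is locally minimax, up to a factor depending only on $a$, for every loss defined by a countable, uniformly bounded family of test functions. For each such loss we also construct honest confidence balls of optimal order. These last results allow nondecreasing noise variances and finitely many moments.

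*Key words and phrases:* Local minimax estimation, problem of moments, Chebyshev–Markov–Stieltjes inequalities, nonnegative least squares, confidence bands.

*MSC 2020:* 62G05, 62G15, 44A60.

## 1. Introduction

What do the numbers $\int t^k\,d\mu(t)$ reveal about a positive measure $\mu$? For exact data, the answer is due to Chebyshev, Markov and Stieltjes (see Akhiezer (1965)). If a second measure has the same moments up to order $2n$, the two distribution functions differ at $x$ by at most the Christoffel function
$$\min\Big\{\int p^2d\mu:\ \deg p\le n,\ p(x)=1\Big\}.$$
This bound is specific to the measure and to the point, and it requires no smoothness.

For noisy data, the theory mostly describes the worst case. Pham Ngoc (2007) studied the moments of a function on $[-1,1]$ in white noise of level $\varepsilon$, with the rate $(\log(1/\varepsilon))^{-2r}$ over Sobolev classes. Logarithmic rates also appear in Goldenshluger and Spokoiny (2004), and follow for the Wasserstein distance from Kong and Valiant (2017) and Jin, Musco, Sidford and Singh (2023). They leave open how much can be learned about the measure actually observed.

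Examples. 1. A density of states is reconstructed from its moments (Mead and Papanicolaou (1984)). It may have bands, gaps and isolated levels at unknown places, and the attainable accuracy should depend on them.

2. The Laplace transform of a positive measure $\pi$ is observed on $(0,\infty)$ in white noise. The substitution $t=(1-s)/(1+s)$, $d\mu=\sqrt2(1+s)^{-1}d\pi$ turns this into the moment model. One seldom knows whether $\pi$ is discrete or continuous.

We prove a statistical version of the Chebyshev–Markov–Stieltjes theorem in Pham Ngoc's white noise model. The degree constraint is replaced by a ridge penalty. The resulting function gives the optimal accuracy for the tail at every positive measure with square summable moments, up to absolute constants. The same formula produces logarithmic, polynomial and parametric rates. It can itself be estimated, which gives an honest confidence band with no loss of a logarithm of $\varepsilon$.

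The optimal procedure is least squares over positive measures. The reason is that, on $[-a,a]$ with $a<1$, the fitted moments are a linear function of the noise plus a remainder of order $\varepsilon$, uniformly over all measures. For white noise we prove a localized form of this fact that is also uniform in $a$. For fixed $a<1$, it gives local optimality for global losses such as the Wasserstein and Kolmogorov distances, where two-point lower bounds need not suffice.

Our benchmark follows Donoho (1994) and Cai, Low and Xia (2013), who constructed confidence intervals of optimal order at every monotone or convex regression function. The regularizing effect of positivity was studied by Slawski and Hein (2013) and Polyanskiy and Wu (2020). Adaptation to finitely supported mixing distributions is established by Wu and Yang (2020) and Zhang and Volgushev (2026); see also arXiv:2612.29396. Over general convex sets least squares can be far from optimal (Chatterjee (2014)), and its bias is responsible (Kur, Putterman and Rakhlin (2023)). Controlling that bias is our main task.

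Regularized Christoffel functions appear in Pauwels, Bach and Vert (2018). Lemma 1 uses a computation familiar from Adamjan, Arov and Krein (1971), and Lemma 2 adapts the Laplace transform construction of Holt and Vaaler (1996). Eigenvalue decay for positive Hankel matrices is classical (see Beckermann and Townsend (2017)).

Section 2 gives the model, the estimator and the theorems. Section 3 proves them, Section 4 concludes, and the Appendix contains the analytic lemmas.

## 2. Statement of the problem

**2.1 The model.** Let $1=\sigma_0\le\sigma_1\le\dots\le\infty$. We observe
$$y_k=m_k(\mu)+\varepsilon\xi_k,\qquad m_k(\mu)=\sigma_k^{-1}\int t^k\,d\mu(t),\qquad k\ge0,$$
where the $\xi_k$ are independent standard Gaussian variables. *White noise* means that all $\sigma_k=1$. Taking $\sigma_k=\infty$ for $k>n$ gives the truncated problem. The total mass is unknown.

The norm $\|\cdot\|$ is that of $\ell^2$. For a polynomial it is applied to the coefficients. Let $\mathcal M$ be the set of finite positive measures on $[-1,1]$ with square summable moments. These measures do not charge $\pm1$, and they include all nonnegative $L^2$ densities. For $0<a<1$, let $\mathcal M_a$ be the set of finite positive measures on $I=[-a,a]$.

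For $0\le x<1$, put $T_\mu(x)=\mu([x,1])$ and
$$\lambda_\varepsilon(\mu,x)=\inf\Big\{\int p^2d\mu+\frac{\varepsilon}{\sqrt{1-x^2}}\|p\|^2:\ p\text{ a real polynomial},\ p(x)=1\Big\}. \tag{2.1}$$
If the Hankel matrix $H=(\int t^{j+k}d\mu)_{j,k}$ is bounded, then
$$\lambda_\varepsilon(\mu,x)^{-1}=\big\langle(H+\varepsilon(1-x^2)^{-1/2})^{-1}v,\,v\big\rangle,\qquad v=(x^k)_{k\ge0}.$$
The left tails $\mu([-1,-x])$ are treated by reflection. The letters $C,c$ denote positive absolute constants.

**2.2 The estimation procedure.** Let $\hat\mu_a$ be any measurable minimizer of
$$\|m(\nu)\|^2-2\sum_k y_km_k(\nu),\qquad\nu\in\mathcal M_a .$$
For white noise, let $\hat\mu_1$ be the weak limit of $\hat\mu_a$ along $a=1-2^{-n}$. Neither estimator uses $\varepsilon$.

We begin with the upper bound.

**Theorem 1.** *Assume white noise, and let $\mu\in\mathcal M$ and $\varepsilon>0$. Then $\hat\mu_1$ exists almost surely. Let $\hat\mu$ be either $\hat\mu_1$, or $\hat\mu_a$ for any $a<1$ with $\|m(1_{\{|t|>a\}}\mu)\|\le\varepsilon$.*

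*(i) For every $x\in[0,1)$,*
$$\mathbb E_\mu|T_{\hat\mu}(x)-T_\mu(x)|^2\le C\lambda_\varepsilon(\mu,x)^2 .$$

*(ii) Let $0<\alpha<1$ and $\kappa(x)^2=\log\big(\frac e\alpha\log\frac e{1-x}\big)$. With probability at least $1-\alpha$, simultaneously for all $x\in[0,1)$,*
$$|T_{\hat\mu}(x)-T_\mu(x)|\le C\lambda_{\kappa(x)\varepsilon}(\hat\mu,x)\le C^2\kappa(x)\lambda_\varepsilon(\mu,x).$$

The middle term is observable, so (ii) defines a confidence band. The factor $\kappa(x)$ depends on neither $\mu$ nor $\varepsilon$. The matching lower bound is as follows.

**Theorem 2.** *Assume white noise, let $\mu\in\mathcal M$, $\varepsilon>0$, $x\in[0,1)$, and write $\lambda=\lambda_\varepsilon(\mu,x)$. Every $\nu\in\mathcal M$ with $\|m(\nu)-m(\mu)\|\le\varepsilon$ satisfies $\lambda/3\le\lambda_\varepsilon(\nu,x)\le3\lambda$. For one such $\nu$,*
$$\inf_{\hat T}\ \max_{\pi\in\{\mu,\nu\}}\mathbb E_\pi|\hat T-T_\pi(x)|\ge\lambda/40 .$$
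*Every confidence interval for the tail at $x$ with coverage at least $4/5$ on $\mathcal M$ has expected length at least $\lambda/50$ under $\mu$.*

Thus the minimax risk on the $\varepsilon$-neighbourhood of any $\mu\in\mathcal M$ has order $\lambda_\varepsilon(\mu,x)$. Three regimes illustrate the formula.

**Proposition 1.** *Fix $\mu\in\mathcal M$ and $x\in[0,1)$, and let $\varepsilon\to0$.*

*(a) If near $x$ the measure has a density between two positive constants, then $\lambda_\varepsilon\asymp1/\log(1/\varepsilon)$.*

*(b) Suppose that $\mu$ has a density bounded away from zero on its support $S$, a finite union of nondegenerate compact intervals in $(-1,1)\setminus\{x\}$. Then $\lambda_\varepsilon=\varepsilon^{h(x)+o(1)}$, where $h$ is harmonic in the unit disc minus $S$, with values $0$ on $S$ and $1$ on the circle.*

*(c) We have $\lambda_\varepsilon=O(\varepsilon)$ if and only if $\mu$ is carried by a finite or countable set $\{t_j\}\not\ni x$ with $\sum(1-|t_j|)<\infty$.*

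We next consider general losses. Fix $a<1$ and a countable, uniformly bounded family $\Phi$ of Borel functions on $I$. Put $\|\pi\|_\Phi=\sup_{\phi\in\Phi}|\int\phi\,d\pi|$. This covers the Kolmogorov distance, the bounded Lipschitz form of the Wasserstein distance, and $L^p$ distances after smoothing by a fixed continuous compactly supported kernel. Define
$$R(\mu)=\mathbb E_\mu\|\hat\mu_a-\mu\|_\Phi,\qquad \omega(\mu)=\sup\{\|\nu-\mu\|_\Phi:\ \nu\in\mathcal M_a,\ \|m(\nu)-m(\mu)\|\le\varepsilon\}.$$
Let $L=\log\frac e{1-a}$ for white noise, and $L=\frac1{1-a}\log\frac e{1-a}$ otherwise.

For $K\ge1$, let $r_K$ be the root mean square of $\|m(\hat\mu_a)-m(\mu)\|$ at noise level $K\varepsilon$. With a sufficiently large absolute constant $C_0$, set
$$U_K=\{\nu\in\mathcal M_a:\ \|m(\nu)-m(\mu)\|\le\varepsilon+2r_K,\ \ \omega(\nu)\le C_0K^2\sqrt L\,\omega(\mu)\},$$
$$R_K^*(\mu)=\inf_{\tilde\nu}\sup_{\nu\in U_K}\mathbb E_\nu\|\tilde\nu-\nu\|_\Phi .$$
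The second condition in $U_K$ excludes neighbours with a much larger modulus. The competing estimators may depend on $\mu$, $\Phi$ and $\varepsilon$.

**Theorem 3.** *Let $a<1$, $\mu\in\mathcal M_a$, $\varepsilon>0$, and let $(\sigma_k)$ and $\Phi$ be as above.*

*(i) For every $K\ge1$,*
$$R(\mu)\le(1+K^{-2})R_K^*(\mu)+CK^2\sqrt L\,\omega(\mu),\qquad\omega(\mu)\le4R_K^*(\mu).$$

*(ii) Let $\hat\mu_a^*$ be computed from $y+\varepsilon\xi'$, where $\xi'$ is a simulated independent copy of $\xi$. For $0<\alpha<1$, put $L_\alpha=L+\log(1/\alpha)$ and*
$$\hat R=\|\hat\mu_a^*-\hat\mu_a\|_\Phi+C_0L_\alpha\,\omega(\hat\mu_a).$$
*Then $\mathbb P_\mu(\|\hat\mu_a-\mu\|_\Phi\le\hat R)\ge1-\alpha$ and $\mathbb E_\mu\hat R\le R(\mu)+CL_\alpha\sqrt L\,\omega(\mu)$.*

In particular, $R\le C\sqrt L\,R_1^*$ for every measure and every such loss. When $a$ is fixed and $\omega=o(R)$, letting $K$ grow slowly gives $R\le(1+o(1))R_K^*$.

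## 3. Proofs

By homogeneity we take $\varepsilon=1$. To a sequence $v$ we associate the function $v(t)=\sum v_kt^k/\sigma_k$, so that $\langle v,m(\nu)\rangle=\int v\,d\nu$ for $\nu\in\mathcal M_a$.

For white noise this identifies $\ell^2$ with the Hardy space $H^2$. We write $\int_{\mathbb T}$ for the integral against normalized length on the unit circle, and
$$P_w(\zeta)=\frac{1-|w|^2}{|\zeta-w|^2},\qquad P[\pi]=\int P_t\,d\pi(t).$$
If $\pi$ is a signed measure with compact support in $(-1,1)$ and $\Delta=m(\pi)$, comparison of Fourier coefficients gives
$$|\Delta|^2=P[\Delta\pi]\quad\text{on }\mathbb T. \tag{3.1}$$
We use the standard Gaussian Poincaré, concentration, Anderson and Sudakov–Fernique inequalities.

### 3.1 Linearization of least squares

Fix $\mu\in\mathcal M_a$ and $m=m(\mu)$. Let $\hat\mu[v]$ be the estimator for the data $m+v$, and put
$$\hat m[v]=m(\hat\mu[v]),\qquad \hat q[v]=\hat m[v]-m-v.$$
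We omit $[v]$ when $v=\xi$.

Let $d(\zeta)=\operatorname{dist}(\zeta,I)$. For $\zeta\in\mathbb T$ with $\Re\zeta\ge0$,
$$d(\zeta)\asymp|\zeta-a|\asymp1-a+|1-\zeta|.$$
The *cells* are the sets $D_j^\pm=\{\zeta\in\mathbb T:\pm\Re\zeta\ge0,\ 2^{-j-1}<d(\zeta)\le2^{-j}\}$, $j\ge0$. Each lies in an arc of length $C2^{-j}$, and at most $C\log\frac e{1-a}$ of them are nonempty.

**Proposition 2.** *There is a deterministic symmetric matrix $0\preceq J\preceq1$ such that $\rho[v]=\hat m[v]-m-Jv$ satisfies*
$$\mathbb E\|\rho[\tau\xi]\|^2\le C\tau^3L\qquad(\tau\ge1).$$
*For white noise, also $\mathbb E\int_D|\rho[\tau\xi]|^2\le C\tau^3$ for every cell $D$.*

**Proof.** *Step 1: an identity.* The optimality conditions are
$$\hat q\ge0\ \text{ on }I,\qquad\hat q=0\quad\hat\mu\text{-a.e.} \tag{3.2}$$
They give $\|\hat m\|^2=\int y\,d\hat\mu$. Since $\hat\mu(I)\le\|\hat m\|$, we get $|\hat m_k|\le a^k\sup_I|y|$, which justifies the interchanges below. They also give
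$$\|\hat m[v]-\hat m[v']\|^2\le\langle v-v',\hat m[v]-\hat m[v']\rangle,$$
so $\hat m$ and $\hat q$ are $1$-Lipschitz.

Moreover, $\hat m$ is the gradient in $y$ of the convex function $\sup_\nu\{\int y\,d\nu-\frac12\|m(\nu)\|^2\}$. By Gaussian integration by parts, $J=(\mathbb E\hat m_k\xi_l)_{k,l}$ is therefore symmetric, with $0\preceq J\preceq1$. Its entries decay geometrically. Put
$$A=J-J^2,\qquad\beta=\mathbb E\rho=\mathbb E\hat q,\qquad\tilde\mu=\mathbb E\hat\mu .$$
Then $\beta\ge0$ on $I$ and $m(\tilde\mu)=m+\beta$.

We have $\hat m=m+J\xi+\rho$ and $\hat q=\rho-(1-J)\xi$, and $\rho$ is uncorrelated with $\xi$. Taking expectations in $\int\hat q\,d\hat\mu=0$ yields
$$\mathbb E\|\rho\|^2+\int\beta\,d\mu=\operatorname{tr}A,\qquad \int\beta\,d\tilde\mu=\|\beta\|^2+\int\beta\,d\mu\le\operatorname{tr}A. \tag{3.3}$$
For white noise, $\int t^n\hat q\,d\hat\mu=0$ similarly gives
$$\mathbb E\langle z^n\rho,\rho\rangle+\int t^n\beta\,d\mu=\sum_kA_{k,k+n}\qquad(n\ge0).$$
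With $A(\zeta)=\sum A_{kl}\zeta^{k-l}$, it follows that on $\mathbb T$
$$\mathbb E|\rho|^2+P[\beta\mu]=A(\zeta),\qquad P[\beta\tilde\mu]=|\beta|^2+P[\beta\mu]\le A(\zeta). \tag{3.4}$$

*Step 2: truncation.* Let $e$ be a complex vector with $\|e\|\le1$, and let $M>0$. Put $X=\sum e_k\xi_k$, $X_M=X1_{\{|X|\le M\}}$ and
$$\nu=\mathbb E[X_M\hat\mu],\qquad h=-\mathbb E[X_M\hat q].$$
For centered $Y$, the Poincaré inequality bounds $\|\mathbb E[Y\hat m]\|$ and $\|\mathbb E[Y\hat q]\|$ by $(\mathbb E|Y|^2)^{1/2}$. Also $\mathbb E|X-X_M|^2\le3/M^2$. Hence
$$\begin{gathered}|\nu|\le M\tilde\mu,\qquad|h|\le M\beta\ \text{ on }I,\qquad\|m(\nu)\|\le1,\quad\|h\|\le1,\\ \|Je-m(\nu)\|\le2/M,\qquad\|(1-J)e-h\|\le2/M.\end{gathered} \tag{3.5}$$
As in primal–dual interior point methods, we divide the primal variable by the dual one and set
$$\gamma=\tilde\mu/(\beta+\delta),\qquad\delta=1/(1+\tilde\mu(I)).$$
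We shall use that $A\preceq J$ and $A\preceq1-J$.

*Step 3: general variances.* Define a trace class operator by $\langle Gv,v\rangle=\int|v(t)|^2d\gamma$. Let $B=1+\operatorname{tr}A$, and let $e$ be a unit eigenvector of $G$ with eigenvalue $g$. Cauchy–Schwarz and (3.3) give $\int|e|\,d\tilde\mu\le\sqrt{gB}$. If $g>0$, then $\langle h,e\rangle=g^{-1}\int h\bar e\,d\gamma$. Thus (3.5) gives
$$\langle Je,e\rangle\le2/M+M\sqrt{gB},\qquad\langle(1-J)e,e\rangle\le2/M+M\sqrt{B/g}.$$
Optimizing over $M$,
$$\langle Ae,e\rangle\le\min\big\{1,\,3(B\min(g,1/g))^{1/4}\big\}.$$

The positive eigenvalues satisfy $g_{j+1}\le a^2g_j$. Indeed, in the span of the first $j+1$ eigenvectors, the vectors with $v_0=0$ form a space of dimension at least $j$. Each has the form $v(t)=tw(t)$ with $\|w\|\le\|v\|$, because $(\sigma_k)$ is nondecreasing. Since $\langle Gv,v\rangle\le a^2\langle Gw,w\rangle$, the min–max principle applies.

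Summing over an eigenbasis gives $B-1\le C(1-a)^{-1}\log(2B)$. Therefore
$$\operatorname{tr}A\le\frac C{1-a}\log\frac e{1-a}.$$

*Step 4: white noise.* Let $V=\max_D\int_DA(\zeta)$, which is finite. We show that $V\le C\sqrt{1+V}$.

Fix $\zeta_0\in\mathbb T$, with $\Re\zeta_0\ge0$ by reflection. Put
$$d=d(\zeta_0),\qquad z_0=(1-d/16)\zeta_0,\qquad\Gamma=\{\zeta\in\mathbb T:|\zeta-\zeta_0|\le d/16\}.$$
Choose a cutoff $0\le\chi\le1$ equal to $1$ on $\Gamma$, supported in $\{|\zeta-\zeta_0|\le d/2\}$, with $|\chi^{(k)}|\le Cd^{-k}$ for $k\le4$. Set
$$\psi(z)=\frac{d\,(a^2-z^2)}{(1+d-z)^2}.$$
On the support of $\chi$ we have $|\psi|\asymp1$, and $\chi/\psi$ satisfies the same derivative bounds as $\chi$. Moreover, $|\psi|\le C\min(d2^j,(d2^j)^{-1})$ on $D_j^+$ and $|\psi|\le C2^{-j}$ on $D_j^-$. The Poisson formula and (3.4) give
$$\int\psi^2(\beta+\delta)\,d\tilde\mu\le C+\int_{\mathbb T}|\psi|^2A\le C(1+V). \tag{3.6}$$

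Let $s$ be the normalized reproducing kernel at $z_0$ for $[u,v]=\int u\bar v\,d\gamma+\langle u,v\rangle$. By Lemma 1,
$$|s|^2=P_{z_0}-P[|s|^2\gamma],\qquad\int|s|^2d\gamma\le1.$$
On $\Gamma$ we have $P_{z_0}\ge4/d$, and $P_t\le3/d$ for $t\in I$. Thus $|s|^2\ge1/d$ on $\Gamma$, while $|s|^2\le32/d$ on $\mathbb T$.

For $j\in\mathbb Z$, let $e_j$ be the projection of $\zeta^j\chi s$ onto $H^2$. Then $\|e_j\|\le1$. Diagonalizing $A$ and using Parseval's identity,
$$\sum_j\langle Ae_j,e_j\rangle=\int_{\mathbb T}\chi^2|s|^2A\ge\frac1d\int_\Gamma A. \tag{3.7}$$

For $d|j|\ge1$, apply Step 2 to $e_j$ with $M=(dj)^2$.

If $j>0$, put $F=\psi s\,\overline{m(\nu)}$. Then
$$\langle e_j,m(\nu)\rangle=\int_{\mathbb T}\zeta^j\frac\chi\psi F,\qquad\int_{\mathbb T}\zeta^nF=\int t^n\psi s\,d\bar\nu\quad(n\ge0).$$
By (3.5), (3.6) and Cauchy–Schwarz, the measure $\psi s\bar\nu$ has total variation at most $CM\sqrt{1+V}$.

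If $j<0$, put $F=\psi h\bar s$. The reproducing property gives
$$\langle h,e_j\rangle=\int_{\mathbb T}\zeta^{|j|}\frac\chi\psi F,\qquad\int_{\mathbb T}\zeta^nF=z_0^n[\psi h,s]-\int t^n\psi h\bar s\,d\gamma\quad(n\ge0).$$
These are the moments of a measure on $I\cup\{z_0\}$. Its total variation is at most $2[\psi h,\psi h]^{1/2}\le CM\sqrt{1+V}$.

In both cases $\|F\|_2\le Cd^{-1/2}$. Lemma 3 and (3.5) yield
$$\langle Ae_j,e_j\rangle\le2/M+CM\sqrt{1+V}\,(dj)^{-4}\le C\sqrt{1+V}\,(dj)^{-2}.$$
The terms with $d|j|<1$ contribute at most $3/d$ to (3.7). Hence $\int_\Gamma A\le C\sqrt{1+V}$. Each cell is covered by a bounded number of such arcs, so $V\le C$. Summing over cells gives $\operatorname{tr}A\le C\log\frac e{1-a}$. With (3.3) and (3.4), this proves the case $\tau=1$.

*Step 5: $\tau>1$.* Let $\pi=(1-1/\tau)\mu+\hat\mu[\tau\xi]/\tau-\hat\mu[\xi]$. Then
$$\Delta:=m(\pi)=\hat q[\tau\xi]/\tau-\hat q[\xi]=\rho[\tau\xi]/\tau-\rho[\xi].$$
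By (3.2), $\Delta\pi\le\tau^{-1}\hat q[\tau\xi]\,\mu$ as measures. Applying (3.3) to $\mu/\tau$ gives $\mathbb E\int\hat q[\tau\xi]\,d\mu\le C\tau^2L$. Hence $\mathbb E\|\Delta\|^2=\mathbb E\int\Delta\,d\pi\le C\tau L$. For white noise, (3.1) and (3.4) give $\mathbb E\int_D|\Delta|^2\le C\tau$ in the same way. Finally, $\rho[\tau\xi]=\tau(\rho[\xi]+\Delta)$. ∎

The definition of $\rho$ gives two identities:
$$2m-\hat m[v]=\hat m[-v]-\rho[v]-\rho[-v],\qquad 2\hat m[v]-m=\hat m[2v]+2\rho[v]-\rho[2v]. \tag{3.8}$$
They show that $2\mu-\hat\mu$ and $2\hat\mu-\mu$ both have nearly the moments of positive measures.

### 3.2 Proof of Theorem 1

First take $\hat\mu=\hat\mu_a$ with $a<1$. Choose a finitely supported $\mu_0\in\mathcal M_a$ with $\|m(\mu)-m(\mu_0)\|\le2$, and apply Section 3.1 to $\mu_0$. Then $\|m(\hat\mu)-\hat m[\xi]\|\le2$.

Fix $\kappa\ge1$ and an integer $n\ge0$. Put
$$d=2^{-n},\qquad X_n=[1-d,1-d/2),\qquad\eta=\kappa/\sqrt d.$$
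Let $\lambda(\nu,x)$ denote (2.1) with penalty coefficient $\eta$. On $X_n$ it is within a factor $2$ of $\lambda_\kappa(\nu,x)$. Write $\Lambda_x=\lambda(\mu_0,x)$, and let $p_x$ and $b_x=1_{E_x}+p_x^2g_x$ be given by Lemmas 1 and 2 for $\mu_0$.

Set $\Omega(\zeta)=\sqrt d/(d+|1-\zeta|)$. For $x\in X_n$ we have $\sqrt d\,P_x\le C\Omega$, $\Lambda_x\ge\kappa\sqrt d/2$ and $E_x\cap\mathbb T\subset\{|1-\zeta|\le2d\}$. Consequently
$$|p_x|^2+|b_x|\le C\kappa^{-1}\Lambda_x\,\Omega\quad\text{on }\mathbb T. \tag{3.9}$$

*The remainder.* Summing geometric series gives $\sum_D\|\Omega1_D\|_2\le C$. By Proposition 2,
$$Z=1+\int_{\mathbb T}\Omega\,\big(|\rho[\xi]|+|\rho[2\xi]|\big)$$
has $\mathbb EZ\le C$.

*The linear term.* We claim that $\mathbb EZ'\le C$, where
$$Z'=\sup_{x\in X_n}\frac\kappa{\Lambda_x}\big(|\langle b_x,J\xi\rangle|+|\langle p_x^2,J\xi\rangle|\big).$$
Fix $u\in L^2(\mathbb T)$. For any arc $E$ we have $\mathbb E|\langle u1_E,J\xi\rangle|^2\le\int_E|u|^2$. Sudakov–Fernique comparison with Brownian motion bounds the expected supremum over arcs by $C\|u\|_2$. Integration by parts then gives
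$$\mathbb E\sup_g|\langle ug,J\xi\rangle|\le C\|u\|_2, \tag{3.10}$$
where $g$ ranges over functions whose supremum and total variation are at most $1$.

By Lemma 1, the functions $\kappa\Lambda_x^{-1}Q_x^2p_x^2$ form a bounded subset of a space of dimension at most $3$. Choose among them a basis of their span with at least half the maximal volume, indexed by points $x_i$. Cramer's rule gives
$$\kappa\Lambda_x^{-1}p_x^2=\sum_ic_i(x)\,(Q_{x_i}/Q_x)^2\,\kappa\Lambda_{x_i}^{-1}p_{x_i}^2,\qquad|c_i(x)|\le2.$$
On $\mathbb T$, the ratio $Q_{x_i}/Q_x=|1-x_i\zeta|^2/|1-x\zeta|^2$ is bounded by $C$ and monotone in $\Re\zeta$. The functions $g_x$ also have uniformly bounded variation. Apply (3.10) to each $u=\kappa\Lambda_{x_i}^{-1}p_{x_i}^2$, and to $u=d^{-1/2}1_{\{|1-\zeta|\le2d\}}$ for the term $1_{E_x}$. This proves the claim.

*The bounds.* Both $Z$ and $Z'$ are $C$-Lipschitz in $\xi$. Hence $Z+Z'\le C\kappa$ with probability at least $1-e^{-\kappa^2}$. On this event, $\nu=\hat\mu$ satisfies, for all $x\in X_n$,
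$$\Big|\int b_x\,d(\nu-\mu_0)\Big|\le C\Lambda_x,\qquad\int p_x^2\,d\nu\le C\Lambda_x,\qquad\Lambda_x\le C\lambda(\nu,x). \tag{3.11}$$
The first two inequalities follow from (3.9). For the third, let $\hat p$ be the extremal function of $\hat\mu$ at $x$. Lemma 1 gives $|\hat p|^2\le C\kappa^{-1}\lambda(\hat\mu,x)\Omega$. Pairing the second identity in (3.8) with $\hat p^2$ gives
$$\Lambda_x\le\int\hat p^2d\mu_0+\eta\|\hat p\|^2\le(2+CZ/\kappa)\,\lambda(\hat\mu,x).$$
Since $\|m(\mu)-m(\mu_0)\|\le2$, the same bounds on extremal functions show that $\nu=\mu$ also satisfies (3.11).

By Lemma 2, every $\nu$ satisfying (3.11) has $|T_\nu(x)-\int b_x\,d\mu_0|\le C\Lambda_x$. It also has $\lambda(\nu,x)\asymp\Lambda_x$. Therefore, with probability at least $1-e^{-\kappa^2}$,
$$|T_{\hat\mu}(x)-T_\mu(x)|\le C\lambda_\kappa(\hat\mu,x)\le C^2\lambda_\kappa(\mu,x)\le C^2\kappa\lambda_1(\mu,x)\quad(x\in X_n). \tag{3.12}$$
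Integration in $\kappa$ proves (i). A union bound with $\kappa^2=\log(2(n+2)^2/\alpha)$ on $X_n$ proves (ii).

*The limit $a\to1$.* Suppose first that $\mu=0$. Let $a=1-2^{-n}$, $a'=1-2^{-n-1}$, $\pi=\hat\mu_{a'}-\hat\mu_a$ and $\Delta=m(\pi)=\hat q_{a'}-\hat q_a$. The function $m(\hat\mu_a)$ is nonnegative on $(-1,1)$, so (3.2) gives
$$\Delta\pi\le|y|\,1_{\{|t|>a\}}\hat\mu_{a'}.$$
Integrating (3.1) against $|1-\zeta^2|^2=2\Re(1-\zeta^2)$,
$$\|(1-z^2)\Delta\|^2\le2(1-a^2)\sup_{|t|\le a'}|y(t)|\ \hat\mu_{a'}(\{|t|>a\}).$$
The supremum has root mean square at most $1/(1-a')$. By (i), the last factor has root mean square at most $C\lambda_1(0,a)=C\sqrt{1-a^2}$. The expectation is thus at most $C2^{-n/2}$.

It follows that all moments converge almost surely, and hence the measures converge weakly. For $\mu\in\mathcal M$, the law of $y$ is equivalent to its law under $\mu=0$, so the convergence persists.

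Finally, (3.11) defines a weakly closed set of measures on $[-1,1]$, because $b_x,p_x$ are continuous and $\lambda(\cdot,x)$ is upper semicontinuous. The same $\mu_0$ serves for all large $a$. Hence (3.11), and with it (3.12), holds for $\hat\mu_1$ with the same probability bound. ∎

### 3.3 Proof of Theorem 2

Let $\eta=(1-x^2)^{-1/2}$, so that $\|P_x\|_2\le\sqrt2\,\eta$. By Lemma 1, the extremal function of $\mu$ has $\|p^2\|\le\sqrt2\lambda$. Using it for $\nu$ gives $\lambda_1(\nu,x)\le3\lambda$. The reverse comparison is symmetric.

Let $\mathcal C$ be the closed convex cone generated by the $m(\delta_t)$, $|t|<1$, and let $w=\lambda/5$. We claim that
$$\operatorname{dist}\big(m(\mu)-w\,m(\delta_x),\mathcal C\big)<1.$$
Otherwise, separation gives a real unit vector $q\in H^2$, nonnegative on $(-1,1)$, with
$$wq(x)\ge\langle q,m(\mu)\rangle+1.$$

Take $r<1$ such that $q_r(z)=q(rz)$ has no zero on $\mathbb T$. Its zeros in the disc are real of even order or come in conjugate pairs. Taking half of its Blaschke factors and the square root of its outer factor, we obtain $u\in H^\infty$ with $|u|^2=q_r$ on $(-1,1)$ and $|u|^2=|q_r|$ on $\mathbb T$. Testing the extremal problem with a multiple of $u(z)(1-x^2)/(1-xz)$ gives
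$$\lambda q_r(x)\le4\int q_r\,d\mu+\eta^{-1}\int_{\mathbb T}|q_r|P_x\le4\langle q_r,m(\mu)\rangle+\sqrt2 .$$
Let $r\to1$. We get $\langle q,m(\mu)\rangle\ge0$, hence $q(x)>0$, and $\lambda q(x)\le4wq(x)$. This contradiction proves the claim.

So there is a finitely supported positive $\nu'$ such that $\nu'+w\delta_x$ is at moment distance less than $1$ from $\mu$. The same holds for $\nu'+w\delta_{x'}$ with $x'<x$ close to $x$. Their tails at $x$ differ by $w$. One of them, $\nu$, therefore has $|T_\nu(x)-T_\mu(x)|\ge\lambda/10$.

The total variation distance between the two laws of $y$ is less than $2/5$. The two risks of any estimator thus sum to at least $\frac35\cdot\frac\lambda{10}$. Under $\mu$, an interval with coverage $4/5$ contains both tails with probability at least $1/5$. ∎

### 3.4 Proof of Theorem 3

Assume $\Phi=-\Phi$ and write $\omega=\omega(\mu)$. If $\omega=0$, all test functions vanish, so suppose $\omega>0$.

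*Duality.* For $\phi\in\Phi$, the function
$$u\mapsto\sup\Big\{\int\phi\,d(\nu-\mu):\ \nu\in\mathcal M_a,\ \|m(\nu)-m-u\|\le1\Big\}$$
is concave on $\ell^2$ and bounded near $0$. A supergradient $b_\phi$ at $0$ satisfies
$$\int\phi\,d(\nu-\mu)\le\omega+\int b_\phi\,d(\nu-\mu)-\|b_\phi\|\qquad(\nu\in\mathcal M_a).$$
Taking large multiples of point masses, and then $\nu=0$, gives
$$b_\phi\ge\phi\ \text{ on }I,\qquad\int(b_\phi-\phi)\,d\mu+\|b_\phi\|\le\omega .$$
Put
$$N(u)=\sup_\phi|\langle b_\phi,u\rangle|\le\omega\|u\|,\qquad\vartheta_\mu(\nu)=\operatorname{dist}\big(2m-m(\nu),m(\mathcal M_a)\big).$$
The function $q=b_\phi+b_{-\phi}$ dominates $b_\phi-\phi$ and has $\int q\,d\mu+\|q\|\le2\omega$. Therefore
$$0\le\int(b_\phi-\phi)\,d\nu\le2\int q\,d\mu+\vartheta_\mu(\nu)\|q\|\le(4+2\vartheta_\mu(\nu))\,\omega. \tag{3.13}$$
For all $\nu,\nu'\in\mathcal M_a$, it follows that
$$\big|\|\nu-\nu'\|_\Phi-N(m(\nu)-m(\nu'))\big|\le\big(4+2\vartheta_\mu(\nu)+2\vartheta_\mu(\nu')\big)\omega,\qquad \omega(\nu)\le(7+4\vartheta_\mu(\nu))\,\omega. \tag{3.14}$$

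*The loss and its estimate.* Let $W=\mathbb EN(J\xi)$ and
$$Z=1+\frac{|N(J\xi)-W|+|N(J\xi')-W|}\omega+\sum_{v\in\{\pm\xi,\,2\xi,\,\pm(\xi+\xi')\}}\|\rho[v]\|.$$
This variable is $C$-Lipschitz, and $\mathbb EZ\le C\sqrt L$ by Proposition 2. By (3.8),
$$\vartheta_\mu(\hat\mu[v])\le\|\rho[v]\|+\|\rho[-v]\|,\qquad\vartheta_{\hat\mu}(\mu)\le2Z.$$
Apply (3.14), centered at $\mu$ and then at $\hat\mu$. We obtain
$$\big|\|\hat\mu-\mu\|_\Phi-W\big|+\big|\|\hat\mu^*-\hat\mu\|_\Phi-W\big|+\omega(\hat\mu)\le CZ\omega,\qquad\omega\le CZ\,\omega(\hat\mu).$$
Since $Z^2\le CL_\alpha$ with probability at least $1-\alpha$, this proves (ii). It also gives $|R-W|\le C\sqrt L\,\omega$.

*The lower bound.* By (3.14), $U_K$ contains all $\nu\in\mathcal M_a$ at moment distance at most $1$ from $\mu$. The two-point argument of Section 3.3 gives $R_K^*\ge\omega/4$.

Now draw the unknown measure as $\nu=\hat\mu[K\xi']$. The observation is
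$$y=m+KJ\xi'+\rho[K\xi']+\xi .$$
Let $\mathbb P$ be the law of $(\xi',y)$, and let $\mathbb Q$ be its law with $\rho$ removed. For $B=CK^{3/2}\sqrt L$, Proposition 2 gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\tfrac12\mathbb E\|\rho[K\xi']\|^2\le B^2.$$
By Markov's inequality, the event
$$\mathcal E=\{\|m(\nu)-m\|\le2r_K,\ \|\rho[K\xi']\|+\|\rho[-K\xi']\|\le B\}$$
has probability at least $1/2$. On it, $\nu\in U_K$ by (3.14).

For any estimator $\tilde\nu$, put
$$S=\sup_\phi\Big|\int\phi\,d(\tilde\nu-\mu)-\langle b_\phi,KJ\xi'\rangle\Big|.$$
On $\mathcal E$, (3.13) gives $\|\tilde\nu-\nu\|_\Phi\ge S-CB\omega$.

Under $\mathbb Q$, the conditional law of $KJ\xi'$ given $y$ is Gaussian, with covariance
$$K^2J^2(1+K^2J^2)^{-1}\succeq\theta^2J^2,\qquad\theta=(1+K^{-2})^{-1/2}.$$
By Anderson's inequality and concentration, $Y=(\theta W-S)_+/\omega$ satisfies $\mathbb Q(Y\ge t)\le e^{-t^2/2}$. Thus $\mathbb E_{\mathbb Q}e^{Y^2/4}\le2$, and the entropy inequality gives $\mathbb E_{\mathbb P}Y^2\le4(B^2+\log2)$. Consequently
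$$\mathbb E_{\mathbb P}\big[\|\tilde\nu-\nu\|_\Phi\mid\mathcal E\big]\ge\theta W-CB\omega .$$
The left side is a Bayes risk for a prior on $U_K$. Hence $R_K^*\ge\theta W-CB\omega$, and (i) follows. ∎

## 4. Conclusion

For positive measures, the logarithmic rate is one of many possible behaviours. In white noise, the accuracy attainable for a tail is given by (2.1). Least squares reaches it, and the data reveal its order. On $[-a,a]$ with $a<1$, the same estimator is locally optimal for global losses as well.

We have not computed the absolute constants needed to calibrate the confidence sets. Theorem 3 does not cover $a=1$, and we have not shown that the growth of $\kappa(x)$ near $1$ is necessary.

## 5. Appendix

**Lemma 1.** *Let $\nu$ be a finite positive measure on $(-1,1)$ and $\eta>0$. Give $H^2\cap L^2(\nu)$ the inner product $[u,v]=\int u\bar v\,d\nu+\eta\langle u,v\rangle$. The normalized reproducing kernel $s$ at a point $z_0$ of the open disc satisfies*
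$$\eta|s|^2+P[|s|^2\nu]=P_{z_0}\quad\text{a.e. on }\mathbb T.$$
*For $z_0=x$ real, $p_x=s/s(x)$ has real coefficients and minimizes $[p,p]$ subject to $p(x)=1$. The minimum $\lambda$ equals the infimum over real polynomials, and*
$$\eta|p_x|^2\le\lambda P_x,\qquad\lambda\ge\eta(1-x^2).$$
*With $Q_x(z)=(z-x)(1-xz)$, the functions $Q_xp_x$ span a space of dimension at most $2$.*

**Proof.** We have $[u,s]=u(z_0)/s(z_0)$. Taking $u=z^ns$ gives
$$\int t^n|s|^2d\nu+\eta\int_{\mathbb T}\zeta^n|s|^2=z_0^n\qquad(n\ge0),$$
which is the stated identity. Cauchy–Schwarz identifies the minimizer and gives $\lambda=s(x)^{-2}$. Uniqueness shows that it is real. The identity bounds $p_x$, so its Fejér means converge to it in $H^2\cap L^2(\nu)$. The lower bound on $\lambda$ follows from $|p(x)|^2\le\|p\|^2/(1-x^2)$.

For every $h$ in the space, $[Q_xh,p_x]=0$. Since $Q_x=\zeta^2\overline{Q_x}$ on $\mathbb T$, the function $u=Q_xp_x$ satisfies
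$$\int h\bar u\,d\nu+\eta\langle z^2h,u\rangle=0\quad\text{for all }h.$$
This equation does not involve $x$. A solution divisible by $z^2$ vanishes, as the choice $h=u/z^2$ shows. Solutions are therefore determined by $u(0)$ and $u'(0)$. ∎

**Lemma 2.** *In Lemma 1, suppose that $\nu$ is finitely supported. Put $w=(z-x)/(1-xz)$ and $E_x=\{\Re w\ge0\}$. There is a function $b_x=1_{E_x}+p_x^2g_x$, analytic in the disc and continuous on its closure, such that*
$$0\le b_x-1_{[x,1]}\le p_x^2\quad\text{on }[-1,1].$$
*On $\mathbb T$, the supremum and total variation of $g_x$ are at most $C$.*

**Proof.** Changing variables gives $p_x(z)=(1+xw)p(w)$. Here $p$ is extremal at $0$ for a measure $\sum c_j\delta_{t_j}$ and the coefficient $\eta'=\eta(1-x^2)$. An atom at $0$ does not affect $p$, so we remove it. With $\lambda'$ the corresponding minimum, the reproducing property and Lemma 1 give
$$\eta'p(w)=\lambda'-\sum_j\frac{c_jp(t_j)}{1-t_jw},$$
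$$\eta'p(w)p(1/w)=\lambda'-\sum_j\frac{c_jp(t_j)^2(1-t_j^2)}{1+t_j^2-2t_jX}=:G(X),\qquad X=X(w)=\frac{w+w^{-1}}2.$$
Discard the terms with $p(t_j)=0$, and let $n$ terms remain. Then
$$p(w)=\prod_{j=1}^n\frac{1-w/r_j}{1-t_jw},$$
and the zeros of $G$ are among the numbers $X(r_j)$.

We have $G(1)\ge0$. At each positive pole $X(t_j)$, the function $G$ tends to $-\infty$ from the left and to $+\infty$ from the right. Each positive pole thus has its own zero in $[1,X(t_j))$. The negative poles are symmetric, and together these account for $n$ distinct zeros. After relabelling, each $r_j$ is real and $0<t_jr_j<1$. Now
$$\frac{1-t_jw}{1-w/r_j}=t_jr_j+\frac{1-t_jr_j}{1-w/r_j}.$$
For imaginary $w$, this is the characteristic function of a mixture of $\delta_0$ and a scaled exponential law. The factor $1/(1+xw)$ is also a characteristic function. Hence there is a real random variable $Y$ with $p_x^{-2}=\mathbb Ee^{wY}$ for imaginary $w$. Define
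$$g_x=\mathbb Ee^{wY_+}\ \ (\Re w<0),\qquad g_x=1-\mathbb Ee^{-wY_-}\ \ (\Re w\ge0).$$
Since $e^{wY_+}+e^{-wY_-}=1+e^{wY}$, the function $b_x$ is continuous across $\Re w=0$. It is analytic by Morera's theorem. On the real diameter, $0\le g_x\le1$. Finally, $|g_x|\le2$, and the variation bound follows from $\int_{-\pi/2}^{\pi/2}re^{-r\cos\theta}d\theta\le\pi$ for $r\ge0$. ∎

**Lemma 3.** *Let $0<d\le1$. Let $\chi$ be supported in an arc of length $Cd$, with $|\chi^{(k)}|\le Cd^{-k}$ for $0\le k\le4$. Suppose that $F\in L^2(\mathbb T)$ satisfies $\int_{\mathbb T}\zeta^nF=\int w^n\,d\pi(w)$ for $n\ge0$, where $\pi$ is a complex measure compactly supported in the disc, at distance at least $cd$ from that arc. Then*
$$\Big|\int_{\mathbb T}\zeta^n\chi F\Big|\le C(dn)^{-4}\big(\|\pi\|_{TV}+\sqrt d\,\|F\|_2\big)\qquad(n\ge1).$$

**Proof.** The part of $F$ with nonpositive frequencies is $F_-=\int(1-w\bar\zeta)^{-1}d\pi(w)$. On the arc, $|F_-^{(k)}|\le C\|\pi\|_{TV}d^{-1-k}$. Four integrations by parts give the first term. The function $F-F_-$ pairs only with the frequencies of $\chi$ below $-n$. It therefore contributes at most $n^{-4}\|\chi^{(4)}\|_2\|F\|_2$. ∎

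**Proof of Proposition 1.** In this proof, constants may depend on $\mu$ and $x$. Write $\lambda=\lambda_\varepsilon(\mu,x)$. By Lemma 1, the extremal function satisfies $|p|^2\le C\lambda/\varepsilon$ in the disc. On a fixed compact set, it differs by at most $\sqrt{\lambda\varepsilon}$ from its Taylor polynomial of a suitable degree $n\asymp\log(1/\varepsilon)$.

(a) Nikolskii's inequality at an interior point gives $1=p(x)^2\le Cn\lambda$. Conversely, let $k$ be odd and let $\mathcal T_k$ be the Chebyshev polynomial. Test (2.1) with $\pm\mathcal T_k(u)/(ku)$, where $u=(t-x)/2$. This polynomial is bounded by $\min(1,2/(k|t-x|))$ on $[-1,1]$, and hence by $(1+\sqrt2)^k$ on $\mathbb T$. So $\lambda\le C/k+C\varepsilon(1+\sqrt2)^{2k}$. Take $k\sim\frac14\log(1/\varepsilon)$.

(b) Nikolskii's inequality gives $\sup_S|p|^2\le Cn^2\lambda$. The two-constants theorem yields
$$1\le C(\lambda/\varepsilon)^{h(x)}(n^2\lambda)^{1-h(x)},$$
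which is the lower bound.

For the upper bound, let $h_\delta$ be the harmonic function associated with the complex $\delta$-neighbourhood $S_\delta$ of $S$, extended by $0$ on $S_\delta$. Then $h_\delta(x)\to h(x)$ as $\delta\to0$, and $1-h_\delta$ is the Green potential of a measure on $\partial S_\delta$. Discretizing that measure gives a finite Blaschke product $B$ and an integer $N$ such that $-N^{-1}\log|B|$ is within $\delta$ of $1-h_\delta$ on $S\cup\{x\}$. Testing with $(B/B(x))^k$, where $k=\lceil\log(1/\varepsilon)/(2N)\rceil$, gives $\lambda\le C_\delta\,\varepsilon^{h_\delta(x)-2\delta}$.

(c) If the condition holds, test with the Blaschke product of the $t_j$, normalized at $x$. Conversely, if $\lambda=O(\varepsilon)$, the extremal functions are uniformly bounded. A locally uniform limit $p$ has $p(x)=1$ and $\int p^2d\mu=0$. Its zeros carry $\mu$ and satisfy the Blaschke condition. ∎
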